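# A Short Proof of the Dissociation Bounds for Non-Monotone Weighted Model Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chou, Gatterbauer and Gogate (2018) bound the weighted model count of a 2-CNF formula by replacing a variable with independent copies. Their main result consists of two theorems, with five alternative conditions for a lower bound. We derive all of these bounds from one chain of two inequalities. Because the formulas in question are closed under resolution, no relevant valuation pushes the variable in both directions, and the five alternatives follow from a single weaker condition. We also treat the accompanying claim that equality in the conditions gives optimal bounds. Read literally, this claim has exceptions. We exhibit them and determine the optimal bounds exactly.

## 1 INTRODUCTION

Weighted model counting (WMC) asks for the probability that a propositional formula is true when its variables are drawn independently. The problem is #P-hard, which makes guaranteed bounds useful. *Dissociation* obtains such bounds by replacing a variable with several independent copies. A bound is *oblivious* if the probabilities of the copies are chosen without consulting those of the other variables.

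Gatterbauer and Suciu (2011) proved oblivious bounds for monotone variables by inclusion–exclusion and induction. They later gave a proof that conditions on all other variables (Gatterbauer and Suciu, 2014, Proposition 4.4 and Theorem 4.8). Chou et al. (2018, Theorems 14 and 16) extended the bounds to variables that occur with both signs. Their method lists one inequality for each valuation of the neighboring variables and then discards the subsumed ones. They defer the proofs to an extended version. We have seen neither that version nor the full text of the related dissertation (Chou, 2019), so our comparison is with the published method.

Our proof borrows two ideas. Conditioning on the other variables, and the resulting argument for a monotone variable, are due to Gatterbauer and Suciu (2014). The fact that resolvents exclude conflicting demands on a variable underlies Davis–Putnam elimination (Davis and Putnam, 1960; Dechter and Rish, 1994). We combine the two, and we prove everything that we use.

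This paper has three contributions. (1) We give one short proof of all the bounds in both theorems, for full and partial dissociations alike. (2) The proof shows that, under the hypotheses of those theorems, no probability has to be set to zero to obtain a lower bound. (3) We prove the converse and the optimality claim, with qualifications that we show to be necessary.

## 2 BACKGROUND

Let $F$ be a CNF formula with at most two literals per clause. Its variables are independent, and its weighted model count $Z$ is the probability that it is true. Fix a variable $X$ that is true with probability $p$, and write $\bar p=1-p$. Let $C(X)\neq\emptyset$ be the set of clauses that mention $X$. The conjunction $R$ of the other clauses is the *remainder*.

### 2.1 MINIMAL AND CANONICAL FORMULAS

Chou et al. call $F$ *minimal* if resolution and simplification by unit clauses have been run to convergence. A unit clause on $X$ is then the only clause in $C(X)$ and contributes the exact factor $p$ or $\bar p$. We therefore assume, as their theorems do, that the clauses in $C(X)$ are binary. We use only the following part of minimality:

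> **(Res)** If $X\vee L$ and $\bar X\vee L'$ are clauses of $F$, then $L\vee L'$ is a tautology or a clause of $R$.

(A unit clause that deleted this resolvent would also delete one of its parents.)

**Definition 1. (Canonical formula).** *$F$ is canonical w.r.t. $X$ if it is minimal and every other variable $Y$ in $C(X)$ is of one of two kinds:*

- *A single-occurrence neighbor lies in exactly one clause of $C(X)$, either $X\vee Y$ or $\bar X\vee Y$.*
- *A two-occurrence neighbor lies in exactly two, namely $X\vee Y$ and $\bar X\vee\bar Y$.*

### 2.2 DISSOCIATION

**Definition 2. (Dissociation).** *A dissociation $F'$ of $F$ on $X$ replaces each occurrence of $X$ by one of the fresh independent variables $X_1,\dots,X_d$, with probabilities $p_1,\dots,p_d$. It is full if no copy is used twice. Its weighted model count is $Z'$.*

Let $S^+$ and $S^-$ be the sets of positive and negative copy literals in the clauses of single-occurrence neighbors. Define $T^+$ and $T^-$ in the same way for two-occurrence neighbors. Put
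$$P=S^+\cup T^+,\qquad N=S^-\cup T^-,\qquad S=S^+\cup S^-,\qquad T=T^+\cup T^-.$$

For $A\subseteq P\cup N$, let $a(A)$ be the probability that all literals in $A$ are true. This is a product of factors $p_j$ if $A\subseteq P$, and of factors $\bar p_j$ if $A\subseteq N$. Enlarging $A$ cannot increase $a(A)$.

Let $w(A)$ be the same probability when every copy is replaced by $X$. Thus $w(\emptyset)=1$, and a nonempty $A$ has $w(A)=p$ if $A\subseteq P$ and $w(A)=\bar p$ if $A\subseteq N$. Otherwise we call $A$ *mixed*, and $w(A)=0$.

Let $\mathbf y$ be a valuation of the variables other than $X$. It *forces* a copy literal if it falsifies the other literal of a clause containing it. Let $A_{\mathbf y}$ be the set of forced literals. Conditioning on $\mathbf y$ gives
$$Z=\sum_{\mathbf y\models R}\Pr(\mathbf y)\,w(A_{\mathbf y}),\qquad Z'=\sum_{\mathbf y\models R}\Pr(\mathbf y)\,a(A_{\mathbf y}).\tag{1}$$

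### 2.3 THE BOUND CONDITIONS

In this notation, both theorems of Chou et al. have the same upper bound condition,
$$\mathrm U:\qquad a(P)\ge p\quad\text{and}\quad a(N)\ge\bar p .$$
Their lower bound conditions are the rows of Table 1.

**Table 1:** The lower bound conditions of Chou et al. (2018).

| Row | Source | Applies when | Inequalities | Literals of probability 0 |
|---|---|---|---|---|
| L1 | Thm. 14, cond. 1 | $T=\emptyset$ | $a(\ell)\le p$ for all $\ell\in S^+$ | $N$ |
| L2 | Thm. 14, cond. 2 | $T=\emptyset$ | $a(\ell)\le\bar p$ for all $\ell\in S^-$ | $P$ |
| L3 | Thm. 16, cond. 1 | $T\ne\emptyset$ | $a(T^+)\le p$ | $N$ |
| L4 | Thm. 16, cond. 2 | $T\ne\emptyset$ | $a(T^-)\le\bar p$ | $P$ |
| L5 | Thm. 16, cond. 3 | $\lvert T^+\rvert=\lvert T^-\rvert=1$ | $a(T^+)\le p$ and $a(T^-)\le\bar p$ | $S$ |

## 3 OBLIVIOUS BOUNDS FOR NON-MONOTONE FORMULAS

We begin with an example that shows the role of resolution.

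**Example 3. (Resolvents).** *Let $F=(X\vee Y_1)(\bar X\vee Y_2)(Y_1\vee Y_2)$, with all probabilities $1/2$, so that $Z=1/2$. Dissociate it to $(X_1\vee Y_1)(\bar X_2\vee Y_2)(Y_1\vee Y_2)$. Only the valuation $Y_1=Y_2=0$ forces literals of both signs, and the resolvent excludes it. Hence $Z'=(1+p_1+\bar p_2)/4$. Rows L1 and L2 give at most $3/8$, whereas $p_1=p_2=1/2$ gives $Z$ exactly.*

### 3.1 PROOF OF THE BOUNDS

**Definition 4. (Core).** *If $T\neq\emptyset$, the cores are $T^+$ and $T^-$. If $T=\emptyset$, the cores are the singletons $\{\ell\}$ with $\ell\in S$.*

Consider the condition
$$\mathrm L:\qquad a(M)\le w(M)\quad\text{for every core }M.$$
Every applicable row of Table 1 implies L, since it either states this inequality for a given core or gives the literals of that core probability 0. The next theorem therefore contains the bounds of both Theorem 14 and Theorem 16 of Chou et al.

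**Theorem 5. (Oblivious bounds).** *Let $F$ be canonical w.r.t. $X$, and let $F'$ be any dissociation of $F$ on $X$. Then U implies $Z'\ge Z$, and L implies $Z'\le Z$.*

*Proof.* We compare the sums in (1) term by term. Fix $\mathbf y\models R$ and let $A=A_{\mathbf y}$. If $A$ is empty, then $a(A)=w(A)=1$.

The set $A$ is not mixed. Otherwise $\mathbf y$ would falsify both $L$ and $L'$ for some clauses $X\vee L$ and $\bar X\vee L'$, contrary to (Res). By symmetry we may assume $\emptyset\ne A\subseteq P$, so that $w(A)=p$.

Now $A$ contains a core $M$. If $T=\emptyset$, take any singleton in $A$. If $T\neq\emptyset$, take $M=T^+$: each two-occurrence neighbor forces one of its two copy literals, and this must be the positive one. From $M\subseteq A\subseteq P$ we get
$$a(P)\;\le\;a(A)\;\le\;a(M).\tag{2}$$
Under U the left side is at least $p$. Under L the right side is at most $p$. ∎

The theorem extends to a series of dissociation steps. As in Algorithm 1 of Chou et al., the formula is made canonical before each step, which preserves its count, and the inequalities for the steps are chained.

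The two theorems need no separate treatment, and the five rows need no separate proofs. The zeros in Table 1 serve to cancel mixed valuations, which the resolvents have already removed. In particular, for a canonical formula, giving every copy the original probability $p$ yields a lower bound, just as in the monotone case.

### 3.2 ARBITRARY REMAINDERS

The zeros do matter if the resolvents are absent. Without its last clause, the dissociation in Example 3 with $p_1=p_2=1/2$ has count $9/16>Z$. The original conditions remain valid in this situation.

**Proposition 6. (Bounds without resolvents).** *Let $C(X)$ have the form in Definition 1, and let $R$ be any formula not mentioning $X$. Then U implies $Z'\ge Z$, and each applicable row implies $Z'\le Z$. For L5 we assume that there is just one two-occurrence neighbor, which is automatic for a full dissociation.*

*Proof.* The only new case is a mixed $A=A_{\mathbf y}$, where $w(A)=0\le a(A)$. This settles U. Such an $A$ meets both $P$ and $N$, so $a(A)=0$ under L1–L4. Under L5 the two-occurrence neighbor forces only one literal, so $A$ meets $S$ and again $a(A)=0$. ∎

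## 4 OPTIMAL OBLIVIOUS BOUNDS

Chou et al. add that optimal bounds result from turning the inequalities into equalities. Example 3 shows that this is false if a bound may rely on the resolvents. We therefore take optimality with respect to $C(X)$ alone, which is all that their valuation analysis examines. In Sections 4.1 and 4.2 the dissociation is full and $0<p<1$. Section 4.3 shows that both assumptions are needed.

### 4.1 PATTERNS

Each clause of $C(X)$ now has its own copy literal. A *setting* $a$ assigns probabilities to these literals, and $a(A)=\prod_{\ell\in A}a(\ell)$.

**Definition 7. (Optimality).** *A setting is an oblivious upper (lower) bound if $Z'\ge Z$ (respectively $Z'\le Z$) for every remainder and all probabilities of the other variables. It is dominated by a bound of the same kind whose count is always at least as close to $Z$, and sometimes closer. It is optimal if it is not dominated.*

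Call the two copy literals of a two-occurrence neighbor *twins*. A *pattern* is a subset of $P\cup N$ that contains exactly one literal from each pair of twins. The patterns are exactly the sets $A_{\mathbf y}$. They include $P$, $N$ and the cores, and the complement of a pattern is a pattern.

By (1), an inequality between two of $w$, $a$ and another setting $b$ that holds on all patterns passes to the counts. Conversely, an empty remainder and probabilities in $\{0,1\}$ reduce (1) to any single pattern. All comparisons in Definition 7 can thus be made pattern by pattern.

The *support* of a row is the set of literals that it does not set to zero. For L1–L5 the supports are $P,N,P,N,T$. We discard L1 if $P=\emptyset$, L2 if $N=\emptyset$, L3 if $|P|=1$, and L4 if $|N|=1$. In those cases the rows are special cases of L2, L1, L5 and L5, respectively. The remaining applicable rows are *essential*. Their supports are nonempty, and none contains another.

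A setting that satisfies a row is *tight* if the inequalities of the row are equalities and the literals it leaves free ($S^+$ in L3, $S^-$ in L4) have probability 1.

### 4.2 CHARACTERIZATION

**Theorem 8. (Converse and optimality).**

- *U: A setting $a$ is an oblivious upper bound iff it satisfies U. It is optimal iff $a(P)=w(P)$ and $a(N)=w(N)$, that is, iff each inequality of U with a nonempty product is an equality.*
- *L: A setting that is positive on some pattern is an oblivious lower bound iff it satisfies an essential row. The optimal lower bounds are exactly the tight settings of the essential rows.*

*Proof.* The conditions are sufficient by Proposition 6.

*Upper bounds.* The patterns $P$ and $N$ give $a(P)\ge w(P)\ge p$ and $a(N)\ge w(N)\ge\bar p$, which is U. If $a(P)>w(P)$, lowering one probability in $P$ until equality holds gives a dominating bound. The same applies to $N$.

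Suppose both equalities hold, and let $b$ be an upper bound with $b\le a$ on all patterns. For a pattern $A$ with complement $A^c$,
$$b(A)\,b(A^c)=b(P)\,b(N)\ \ge\ w(P)\,w(N)=a(A)\,a(A^c)>0 .$$
Since $b(A)\le a(A)$ and $b(A^c)\le a(A^c)$, this forces $b(A)=a(A)$. So $a$ is optimal.

*Necessity of the rows.* Let $a$ be a lower bound that is positive on a pattern $B$. Let $D\supseteq B$ be the set of literals with positive probability. No pattern inside $D$ is mixed, because $w$ vanishes on mixed patterns.

Suppose $D$ meets both $P$ and $N$. Then any $\ell\in D\cap P$ and $\ell'\in D\cap N$ are twins. Otherwise, inserting both into $B$ and removing their twins, if any, would give a mixed pattern inside $D$. A literal has at most one twin, so $D=\{\ell,\ell'\}$. Since $B\subseteq D$ meets every pair of twins, this is the only pair.

Hence $D\subseteq P$, or $D\subseteq N$, or $D=T$ is a single pair of twins. In each case $a$ has the zeros of an applicable row. The inequalities of that row hold because cores are patterns. So $a$ satisfies an applicable row, and therefore an essential one.

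*Optimal lower bounds.* Let $t$ be a tight setting of an essential row with support $K$. We use two facts.

1. The setting $t$ is positive on $K$, and each literal of $K$ lies in a pattern contained in $K$. For L1–L4 that pattern is $K$ itself, and for L5 it is a singleton.
2. Every setting $b$ that satisfies the same row has $b\le t$ on all patterns. For L1, L2 and L5 this holds literal by literal. For L3, $b$ vanishes on patterns not contained in $P$, and the others satisfy $b(A)\le b(T^+)\le p=t(A)$. Row L4 is symmetric.

Let $b$ be a lower bound with $b\ge t$ on all patterns. By fact 1, $b$ is positive on some pattern and on every literal of $K$. It therefore satisfies an essential row whose support contains $K$, and this must be the row of $t$. By fact 2, $b=t$ on all patterns. So $t$ is optimal.

Conversely, a lower bound that vanishes on all patterns is dominated by $t$. Any other lower bound satisfies an essential row. If it is not tight, raise probabilities in the support until it is. By fact 1 this strictly increases its value on some pattern, so the original bound was dominated. ∎

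### 4.3 THE QUALIFICATIONS ARE NEEDED

Theorem 8 shows that equality alone does not give optimality in a discarded row, or when a free literal has probability below 1. The two standing assumptions cannot be dropped either.

**Example 9. (Deterministic variable).** *For $(X_1\vee Y_1)(X_2\vee Y_2)$ with $p=0$, the choice $(p_1,p_2)=(0,1)$ has $p_1p_2=p$. It is dominated by $(0,0)$.*

**Example 10. (Partial dissociation).** *Let $p=1/2$ and consider*
$$(X_1\vee Y_1)(\bar X_2\vee\bar Y_1)(X_3\vee Y_2)(\bar X_4\vee\bar Y_2)(X_3\vee Y_3).$$
*On the literals $(X_1,\bar X_2,X_3,\bar X_4)$, both $a=(\frac12,\frac12,1,1)$ and $b=(1,1,\frac12,\frac12)$ satisfy U with equality. We have $a(A_{\mathbf y})=\frac12$ for every $\mathbf y$. The value $b(A_{\mathbf y})$ is $\frac14$ when $Y_2=1$ and $Y_3=0$, and $\frac12$ otherwise. So $b$ dominates $a$.*

## 5 CONCLUSION AND FUTURE WORK

All the non-monotone dissociation bounds of Chou et al. follow from the chain (2), because every nonempty forced set that contributes to the count lies between a core and one of $P$ and $N$. The original conditions are exactly what is needed, apart from the trivial bound 0, when a full dissociation with $0<p<1$ must work for every remainder. When the resolvents are kept, the weaker condition L suffices and can give strictly better lower bounds. We have run no experiments, and it remains to be measured how large this gain is on benchmark networks.
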